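\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Backtesting Expected Shortfall with Many Regressors:\\ The Cost of a Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of orthogonal out-of-sample tests treats dependence between recent
training observations and the evaluation outcome as an error, to be removed by a
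time gap or shown to be small. We show that this dependence corrects a bias.
Consider an orthogonal Expected Shortfall (ES) backtest in which the ES model and
the instrument are fitted by least squares on $p$ regressors, with $T$ serially
dependent observations. Its leading bias is a sum of cross-autocovariances over
exactly the lags that fall inside the gap. Fixed estimation, periodic refitting,
and a gap of even one observation can therefore invalidate the test once $p$ is of
order $T^{1/2}$. Rolling and recursive estimation without a gap remain valid up to
$p$ of order $T^{3/4}$, apart from logarithms. Both exponents are sharp. We also
show that the entire bias is, up to a negligible error, a polynomial of
logarithmic degree in the inverse window length. Regressing the recursive scores
on powers of that variable gives an oracle-equivalent backtest for $p$ up to
$T/(\log T)^{C}$. We impose no sparsity on the two regressions, no martingale
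condition on the innovations, and no model of feedback. Value-at-Risk may be
estimated by any sufficiently accurate method.
\end{abstract}
\noindent\textit{Keywords:} Expected Shortfall; Forecast evaluation; Many
regressors; Recursive estimation; Bias correction.\\
\textit{JEL:} C12; C22; C52; C53.

\section{Introduction}

Risk models are re-estimated on a schedule. Some are refitted whenever an
observation arrives and some once a year. Others are trained on data that stop
short of the forecast date, so that the outcome is nearly independent of the
fitted coefficients. Anyone who backtests a large model needs to know whether the
schedule affects the reliability of the test.

Existing theory for orthogonal tests suggests that it does not. \citet{DEP},
henceforth DEP, backtest Expected Shortfall (ES) with the product of two
out-of-sample residuals. One comes from the ES regression of a pseudo-outcome
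built from Value-at-Risk (VaR). The other comes from a regression of a test
function on the same regressors. DEP obtain the same limit under fixed, rolling,
and recursive estimation, and they allow serially correlated innovations. Their
conditions require $o(\sqrt T)$ nonzero coefficients, where $T$ is the sample
size. The main step of their proof shows that deleting the latest training
observations has a negligible effect.

This paper asks what those observations do when their effect is \emph{not}
negligible. We study the backtest with both regressions fitted by least squares on
$p$ regressors and allow $p$ to exceed $\sqrt T$. The answer is that the latest
observations cancel the leading bias of the test.

Our first contribution is a bias formula for an arbitrary schedule. Suppose that a
training window has length $n$ and omits the $g$ most recent observations. The
bias of the corresponding score is
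\begin{equation}\label{eq:intro}
\frac1n\sum_{|j|\le g}\Gamma_j
\end{equation}
plus a term of order $(p/n)^2$, up to logarithms. Here $\Gamma_j$ is the trace of
the lag-$j$ cross-covariance between the standardized normal equations of the two
regressions. It can be of order $p$, but $\Gamma_0=0$ under the null. Rolling and
recursive estimation with $g=0$ are therefore valid for $p$ up to about $T^{3/4}$,
whatever the form of the short-run dependence. In an explicit design with fully
optimal forecasts, they have correct size if and only if $p=o(T^{3/4})$. In the
same design, fixed estimation has correct size if and only if $p=o(T^{1/2})$. The
lower limit also applies to refitting every second period and to every scheme with
a positive gap.

Our second contribution removes the remaining bias. We prove that the expected
score is almost exactly a polynomial in $1/n$ of degree $O(\log T)$. Recursive
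estimation already supplies scores for many values of $n$, so the polynomial can
be eliminated by one more regression. The intercept of that regression is
equivalent to the oracle score average for $p$ up to $T/(\log T)^C$. This is
within a logarithmic factor of the largest dimension for which least squares is
defined.

The results relate to work on orthogonal inference with dependent data and to work
on regressions with many controls. \citet{Semenova} leave out neighboring blocks
when fitting nuisance functions, and \citet{Quaini} uses temporal gaps to allow
refitting at every date. \citet{Balkus} show that cross-fitting can dispense with
gaps under $m$-dependence. These arguments, like that of DEP, treat the terms that
are linear in the estimation errors separately from the product of those errors.
For least squares the product is negligible in general only when $p=o(\sqrt T)$.
We show that, without a gap, the linear terms and the product offset each other.
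This differs from the finding of \citet{WM} that the scheme affects the
first-order variance of non-orthogonal tests in fixed dimension.

With independent data and a correct conditional mean, least squares tolerates
proportionally many controls \citep{CJN}, and \eqref{eq:intro} reduces to the
$\Gamma_0$ term familiar from \citet{NR}. In time series, \citet{MS} show that
feedback from outcomes to later regressors creates an in-sample bias of order
$p/T$, akin to that of \citet{Nickell}. Their correction allows $p$ proportional
to $T$, but it assumes independent innovations and linear feedback. We need only
stationarity, mixing, and moment bounds, at the price of a logarithmic factor in
the dimension.

Several ideas used below have precedents. Recursive demeaning reduces
autoregressive bias \citep{SoShin}. Recursive statistics are close to differences
of in-sample statistics \citep{BDE,HT}, which suggests an implicit jackknife.
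Extrapolation across sample sizes goes back to \citet{Quenouille}; see \citet{DJ}
for panels and \citet{Kol} for functionals of the covariance of independent
Gaussian vectors. For independent data, \citet{LMNR} reach nearly linear dimension
with higher-order influence functions. We are not aware of an earlier version of
\eqref{eq:intro}, or of the $T^{3/4}$ limit, for dependent data without a
martingale structure.

Section~\ref{sec:setup} defines the backtests, Section~\ref{sec:theory} states the
results, and Section~\ref{sec:concl} concludes. The Appendix contains all proofs.

\section{Backtesting ES with Many Regressors}\label{sec:setup}

\subsection{Set-up and targets}

Let $D_t=(X_t,Y_{t+1})$, $t\in\mathbb Z$, be strictly stationary, with a law that
may depend on $T$, and put $\cD_t=\sigma(D_s:s\le t)$. All variables are indexed
by the forecast origin. We write $\|\cdot\|$ for the Euclidean and operator norms
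and $\|\cdot\|_{L^m}$ for moment norms.

Fix $\alpha\in(0,1)$. Let $F(\cdot\mid X_t)$ be the conditional distribution
function of $Y_{t+1}$, with $\alpha$-quantile $q_0(X_t)$ and lower-tail mean
$\ES_\alpha(X_t)$. The pseudo-outcome used by DEP is
\[
U_t(q)=q+\alpha^{-1}\mathbf 1\{Y_{t+1}\le q\}(Y_{t+1}-q),
\qquad U_t=U_t(q_0(X_t)).
\]
It satisfies $\E[U_t\mid X_t]=\ES_\alpha(X_t)$.

The ES regressors $Z_t\in\mathbb R^p$ and the test function $w_t$ are functions of
$X_t$, and $\Sigma=\E[Z_tZ_t']$ is invertible. We take $w_t$ to be scalar; the
expansions apply coordinatewise to vectors. Let $\beta_0$ and $\rho_0$ be the
coefficients of the population regressions of $U_t$ and $w_t$ on $Z_t$. Define
\[
\varepsilon_t=U_t-Z_t'\beta_0,\qquad k_t=w_t-Z_t'\rho_0,\qquad
x_t=\Sigma^{-1/2}Z_t,
\]
so that $\E[x_t\varepsilon_t]=\E[x_tk_t]=0$. The oracle score is
$S_t=\varepsilon_tk_t$, with mean $\theta=\E[k_t\ES_\alpha(X_t)]$. The null
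hypothesis is
\[
H_0:\quad \E[\varepsilon_t\mid X_t]=0,
\]
and it implies $\theta=0$. As in DEP, it does not make $\varepsilon_t$ a
martingale difference.

\subsection{Out-of-sample implementation}

\paragraph{Training windows.}
The evaluation dates are $t=R,\ldots,T-1$, and $P=T-R$. Unqualified sums over $t$
run over these dates. The window at date $t$ has deterministic length $n_t$ and
\emph{gap} $g_t\ge0$:
\[
\cI_t=\{t-g_t-n_t,\ldots,t-g_t-1\}\subseteq\{0,\ldots,t-1\}.
\]
Recursive estimation has $(n_t,g_t)=(t,0)$, rolling estimation has $(R,0)$, and
fixed estimation has $(R,t-R)$. If the model is refitted every $m$ periods, $g_t$
cycles through $0,\ldots,m-1$.

\paragraph{Scores and backtest statistic.}
Let $\widehat q_s(X_s)$ be the VaR forecast for date $s=0,\ldots,T-1$, and put
$\widehat U_s=U_s(\widehat q_s(X_s))$. Let $\widehat\beta_t$ and $\widehat\rho_t$
be the least-squares coefficients of $\widehat U_s$ and $w_s$ on $Z_s$ over
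$s\in\cI_t$. The score and the statistic are
\[
\widehat S_t=(\widehat U_t-Z_t'\widehat\beta_t)(w_t-Z_t'\widehat\rho_t),
\qquad
J_P=\frac{(\sum_t\widehat S_t)^2}{P\,\widehat\Omega}.
\]
Here $\widehat\Omega$ is the Bartlett long-run variance estimator computed from
the demeaned scores with bandwidth $\lfloor\log P\rfloor$. The test uses
$\chi^2_1$ critical values.

This is the least-squares version of DEP's backtest, with one difference. DEP
recompute all training pseudo-outcomes from the latest VaR fit, whereas we compute
each pseudo-outcome once, from the VaR forecast for its own date.

\subsection{An extrapolated backtest}\label{sec:extrap}

Take expanding windows with a fixed gap $g\ge0$, so that $n_t=t-g$, and put
$M=2\lceil\log T\rceil$. Let $\widehat\theta$ be the intercept in the
least-squares regression of
\begin{equation}\label{eq:extrap}
\widehat S_t\quad\text{on}\quad 1,\ n_t^{-1},\ \ldots,\ n_t^{-M},
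\qquad t=R,\ldots,T-1.
\end{equation}
It predicts the score of a model trained on an infinitely long window. The
extrapolated statistic is $J_P^{\mathrm{ex}}=P\widehat\theta^2/\widehat\Omega$,
with the same $\widehat\Omega$ as before. No forecast has to be recomputed.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{The gap and oracle equivalence}

\begin{assumption}[Data]\label{ass:data}
There is a constant $K$, independent of $T$, such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $(D_t)$ is $\beta$-mixing with $\beta(j)\le Ke^{-j/K}$;
\item $\|v'x_t\|_{L^m}$, $\|\varepsilon_t\|_{L^m}$, and $\|k_t\|_{L^m}$ are at
most $Km^K$ for all $m\ge2$ and all unit vectors $v$;
\item $|F(q_0(X_t)+y\mid X_t)-\alpha|\le K|y|$ for all $y$, almost surely;
\item the long-run variance of $S_t$ converges to some $\Omega>0$.
\end{enumerate}
\end{assumption}

Condition (ii) admits Weibull-type tails of any shape. Condition (iii) holds when
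the conditional density is bounded near the quantile. The coefficients $\beta_0$
and $\rho_0$ are unrestricted, and past outcomes may affect $Z_t$ and $w_t$ in any
way compatible with (i) and (ii).

\begin{assumption}[VaR forecasts]\label{ass:var}
Let $h=\lceil\log^3T\rceil$. For $0\le s<T$, the function $\widehat q_s(\cdot)$ is
$\cD_{s-h-1}$-measurable. For some deterministic $\nu_T=o(T^{-1/4})$, with
probability tending to one,
\[
\max_{0\le s<T}\int|\widehat q_s-q_0|^4\,d\Pp_X\le\nu_T^4,
\]
where $\Pp_X$ is the law of $X_t$.
\end{assumption}

Thus VaR is initialized on a preliminary sample and may be updated at every date,
with a short delay, by any method. The exponent $1/4$ is the one that DEP also
require. The effects of the gap described below concern the two least-squares
stages. They are governed by
\[
\Gamma_j=\E\bigl[k_t\,Z_t'\Sigma^{-1}Z_{t-j}\,\varepsilon_{t-j}\bigr],
\qquad j\in\mathbb Z.
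\]
In all statements, $C_*$ is a sufficiently large constant that depends only on $K$
and $\alpha$.

\begin{theorem}[Bias of an arbitrary estimation schedule]\label{thm:gap}
Let Assumptions~\ref{ass:data} and \ref{ass:var} hold. Suppose that
$p\le T/(\log T)^{C_*}$ and that $P\ge cT$ and $\min_tn_t\ge cT$ for some $c>0$.
Then
\[
\frac1{\sqrt P}\sum_t(\widehat S_t-S_t)
=\frac1{\sqrt P}\sum_t\frac1{n_t}\sum_{|j|\le g_t}\Gamma_j
+O_p\!\left(\frac{p^2(\log T)^{C_*}}{T^{3/2}}\right)+o_p(1),
\]
and $\widehat\Omega\xrightarrow{p}\Omega$. The null hypothesis is not required.
\end{theorem}

To see where the formula comes from, let $a$ and $b$ be the errors in the two
coefficient vectors, in the coordinates $x_t$, and ignore VaR estimation. Then
\[
\widehat S_t-S_t=-k_tx_t'a-\varepsilon_tx_t'b+(x_t'a)(x_t'b).
\]
To first order in $1/n$, the three terms have expectations
\[
-\frac1n\sum_{j>g}\Gamma_j,\qquad-\frac1n\sum_{j<-g}\Gamma_j,\qquad
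\frac1n\sum_{j\in\mathbb Z}\Gamma_j .
\]
A long gap eliminates the first two and leaves the third. With no gap, all lags
cancel except $j=0$, and the null eliminates that one.

\begin{corollary}[Validity without a gap]\label{cor:nogap}
In Theorem~\ref{thm:gap}, let $g_t=0$ for all $t$ and
$p^2(\log T)^{C_*}/T^{3/2}\to0$. Under $H_0$,
\[
P^{-1/2}\sum_t(\widehat S_t-S_t)=o_p(1),\qquad J_P\Rightarrow\chi^2_1.
\]
If instead $\|\E[\varepsilon_t\mid X_t]\|_{L^2}=O(T^{-1/2})$ and
$\sqrt P\theta\to\mu$, the first conclusion still holds and
$J_P\Rightarrow\chi^2_1(\mu^2/\Omega)$.
\end{corollary}

\begin{remark}[Longer horizons]
The proofs apply unchanged to $D_t=(X_t,Y_{t+H})$. Real-time estimation then
forces a gap of $H-1$ and leaves the bias $n^{-1}\sum_{|j|<H}\Gamma_j$. A
backtester working after the event can set $g_t=0$. This uses outcomes that the
forecaster had not yet seen, and by Corollary~\ref{cor:nogap} it removes that
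bias.
\end{remark}

\subsection{Sharpness of the dimension limits}

Consider the following design. The outcomes $Y_t$ are independent $N(0,1)$.
Independently of them, $W_t\in\{-1,1\}^{p-1}$ is a stationary Markov chain that
keeps its value with probability $1/2$ and is otherwise redrawn uniformly. Put
\begin{equation}\label{eq:design}
Z_t=(1,W_t')',\qquad X_t=(Z_t',Y_t)',\qquad w_t=Y_t,\qquad\widehat q_t=q_0 .
\end{equation}
The backtest asks whether the latest outcome was wrongly omitted from the ES
model. The null holds, even conditionally on the entire past.

\begin{theorem}[Sharp thresholds]\label{thm:sharp}
In design \eqref{eq:design}, let $p$, $P$, and $n_t$ satisfy the conditions of
Theorem~\ref{thm:gap}. Then $P^{-1/2}\sum_t(\widehat S_t-S_t)=B_T+o_p(1)$ for a
deterministic sequence $B_T$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $g_t\ge1$ for at least $cP$ dates, then
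\[
B_T=\{1+o(1)\}\,\frac{p+1}{2\sqrt P}\sum_{t:\,g_t\ge1}\frac1{n_t}.
\]
The rejection probability tends to the nominal level if and only if
$p/T^{1/2}\to0$. It tends to one if $p/T^{1/2}\to\infty$.
\item If $g_t=0$ for all $t$, then
\[
B_T=-\{1+o(1)\}\,\frac{p^2}{2\sqrt P}\sum_t\frac1{n_t^2}+o(1).
\]
The rejection probability tends to the nominal level if and only if
$p/T^{3/4}\to0$. It tends to one if $p/T^{3/4}\to\infty$.
\end{enumerate}
\end{theorem}

For example, with $p\asymp T^{2/3}$ the recursive backtest has correct asymptotic
size. Dropping the single latest observation from every window makes it reject the
true model with probability tending to one. Hence an argument that compares the
actual statistic with a gapped one cannot, in general, go beyond $\sqrt T$. The
phenomenon requires feedback. In DEP's null simulations the innovations are
independent of the predictors, and every $\Gamma_j$ is zero.

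\subsection{Validity of the extrapolated backtest}

\begin{theorem}[Oracle equivalence in nearly linear dimension]\label{thm:extrap}
Let Assumptions~\ref{ass:data} and \ref{ass:var} hold, and use the windows of
Section~\ref{sec:extrap} with
\begin{equation}\label{eq:R}
p(\log T)^{C_*}\le R\le T/(\log T)^9 .
\end{equation}
Suppose either that $\widehat q_s$ does not depend on $s$, or that
$\nu_T\,p(\log T)^{C_*}/\sqrt R\to0$. Then, whether or not $H_0$ holds,
\[
\widehat\theta=\frac1T\sum_{t=0}^{T-1}S_t+o_p(T^{-1/2}),\qquad
\sqrt T(\widehat\theta-\theta)\Rightarrow N(0,\Omega),\qquad
\widehat\Omega\xrightarrow{p}\Omega .
\]
In particular, $J_P^{\mathrm{ex}}\Rightarrow\chi^2_1(\mu^2/\Omega)$ if
$\sqrt T\theta\to\mu$, and $J_P^{\mathrm{ex}}\Rightarrow\chi_1^2$ under $H_0$.
\end{theorem}

Extrapolation costs no local power relative to an oracle that uses all $T$ dates.
The reason is that the bias polynomial is largest, and is therefore learned, on
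the short early windows. These make up a vanishing fraction of the sample.

The least-squares part of the argument does not use the form of the response. It
therefore also gives inference on a regression coefficient with many controls.

\begin{corollary}[A regression coefficient without exogeneity]\label{cor:reg}
Let Assumption~\ref{ass:data}(i)--(ii) hold with $Y_{t+1}$ in place of $U_t$, let
$\E k_t^2\ge1/K$, and let \eqref{eq:R} hold. Let $\psi_0$ be the coefficient of
$w_t$ in the population regression of $Y_{t+1}$ on $(w_t,Z_t)$. Compute the
intercept in \eqref{eq:extrap} with $\widehat U_s$ replaced by $Y_{s+1}$, and
again with $\widehat U_s$ replaced by $w_s$. The ratio $\widehat\psi$ of the first
intercept to the second satisfies
\[
\sqrt T(\widehat\psi-\psi_0)
=\frac1{\sqrt T}\sum_{t=0}^{T-1}\frac{k_t(\varepsilon_t-\psi_0k_t)}{\E k_t^2}+o_p(1).
\]
\end{corollary}

This is the expansion that ordinary least squares has in fixed dimension.

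\subsection{From the expected score to valid backtesting}

The proofs separate the fluctuation of the estimation effect from its mean. The
fluctuation is negligible for every schedule in Theorems~\ref{thm:gap} and
\ref{thm:extrap}. As in DEP and \citet{Quaini}, we center each score on delayed
information, but we keep the recent observations in the fit. We then bound the
variance of the resulting conditional mean by deleting \emph{distant} blocks.

For the mean, a truncated Neumann series and a count of clusters of dates show
that the expected score is nearly a polynomial in $1/n$. Bounding its coefficients
directly would be difficult under dependence. We use only that the polynomial is
bounded, and control its derivatives by Markov's inequality for polynomials. This
device is borrowed from the work of \citet{CGTV} on random matrices.

\section{Conclusions}\label{sec:concl}

With many regressors, the estimation schedule determines whether an orthogonal
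least-squares backtest is valid. A gap restricts the dimension to $T^{1/2}$.
Refitting at every date without a gap raises the limit to $T^{3/4}$, and
extrapolating the recursive scores raises it almost to $T$. A reviewer can obtain
these gains by refitting the two regressions, even if the model in use is updated
less often.

The results have limits. Our mixing and tail conditions are stronger than those of
DEP, and we keep the $T^{-1/4}$ requirement on VaR. The thresholds concern least
squares; we make no claim that the cancellation extends to the shrinkage bias of
the Lasso. The logarithmic factors have not been optimized, and we have not
studied finite-sample performance.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\numberwithin{equation}{section}
\section*{Appendix}

\section{Least squares under dependence}\label{app:ls}

\subsection{Notation and standard tools}

Sections~\ref{app:ls} and \ref{app:effect} use only
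Assumption~\ref{ass:data}(i)--(ii) and the normal equations. Put $L=\log T$,
$h=\lceil L^3\rceil$, $\ell=2h^2$, and $\xi_s=(x_s',\varepsilon_s,k_s)'$.
Throughout, $T$ is large and $p\le T$. The constants $c,C$ may change between
lines, and all bounds are uniform over dates and windows.

We use four standard results.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Coupling} \citep{Berbee}. On an enlarged space, $(D_v)_{v>s+h}$ has a
copy that is independent of $\cD_s$ and differs from it with probability at most
$\beta(h)$.
\item \emph{Covariance inequality}. If $\zeta$ and $\zeta'$ are functions of $D_s$
and $D_{s+j}$, then
$|\mathrm{Cov}(\zeta,\zeta')|\le C\beta(j)^{1/3}\|\zeta\|_{L^3}\|\zeta'\|_{L^3}$.
In particular, $|\Gamma_j|\le Cpe^{-c|j|}$.
\item \emph{Matrix Bernstein inequality} \citep{Tropp}. For independent centered
symmetric $d\times d$ matrices with $\|A_i\|\le b$ and $\|\sum\E A_i^2\|\le v$,
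\[
\Pp\Bigl(\Bigl\|\sum A_i\Bigr\|\ge y\Bigr)\le2d\exp\{-y^2/(2v+2by/3)\}.
\]
\item \emph{Markov's inequality for polynomials} \citep[Ch.~3]{Cheney}. If $\pi$
has degree at most $M$, then
$\sup_{[0,y]}|\pi'|\le2M^2y^{-1}\sup_{[0,y]}|\pi|$.
\end{enumerate}

Call an event \emph{rare} if its probability is at most $Ce^{-cL^3}$. A union of
$T^C$ rare events is rare. Write $\zeta\prec\lambda$, or
$\zeta=O_\prec(\lambda)$, if $|\zeta|\le L^C\lambda$ outside a rare event. Call a
quantity \emph{negligible} if its $L^2$ norm is $O(T^{-m})$ for every $m$.

Each variable below is bounded by $\{T(1+\max_s\|\xi_s\|)\}^{CL}$, with the
maximum over at most $T^C$ dates, or is formed from conditional expectations of
such variables. By Assumption~\ref{ass:data}(ii), its moments of any fixed order
are $e^{O(L^2)}$, whatever the dependence between dates. By Cauchy--Schwarz, a
rare event thus contributes at most $Ce^{-cL^3}$ to any such moment. This has two
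consequences, which we use without further comment. First, for deterministic
$\lambda\ge T^{-C}$, the bound $\zeta\prec\lambda$ implies
$\|\zeta\|_{L^2}\le L^C\lambda$ and $\E[\zeta\mid\mathcal G]\prec\lambda$ for any
$\sigma$-field $\mathcal G$. Second, coupling changes expectations and conditional
expectations by at most $Ce^{-cL^3}$ in $L^2$. For instance,
\begin{equation}\label{eq:delay}
\bigl\|\E[x_tk_t\mid\cD_{t-h-1}]\bigr\|_{L^2}
+\bigl\|\E[x_t\varepsilon_t\mid\cD_{t-h-1}]\bigr\|_{L^2}\le Ce^{-cL^3}.
\end{equation}

\begin{lemma}[Basic bounds]\label{lem:basic}
We have $\|\xi_s\|\prec\sqrt p$. If $z$ is a function of $\{D_s:|s-u|>h\}$, then
$z'x_u\prec\|z\|$. For every set $A$ of dates with $p\le|A|\le T^2$,
\[
\Bigl\|\sum_{s\in A}(\xi_s\xi_s'-\E\xi_s\xi_s')\Bigr\|\prec\sqrt{p|A|}.
\]
\end{lemma}

\begin{proof}
Minkowski's inequality bounds the $L^h$ norm of $\|\xi_s\|$ by
$\sqrt{p+2}\,Kh^K$. A variable exceeds $e$ times its $L^h$ norm with probability
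at most $e^{-h}$. This proves the first claim, and the second when $z$ is
independent of $D_u$. In general, the joint law of $D_u$ and
$\{D_s:|s-u|>h\}$ is within $3\beta(h)$ of the product law in total variation,
which gives the second claim.

For the third, split $A$ into residue classes modulo $h+1$ and couple each class
with an independent sequence. Replace $\xi_s$ by zero when $\|\xi_s\|^2>L^Cp$.
This alters the sum only on a rare event and alters its mean negligibly. Since
$\|\E\xi_s\xi_s'\|\le C$, the matrix Bernstein inequality applies with
$b\le L^Cp$ and $v\le L^Cp|A|$. Sum the resulting bounds over the classes.
\end{proof}

For a set $A$ of dates, define
\begin{gather*}
G_A=\sum_{s\in A}x_sx_s',\qquad
Q_A=G_A^{-1}\mathbf 1\{\lambda_{\min}(G_A)\ge|A|/2\},\\
a_A=Q_A\sum_{s\in A}x_s\varepsilon_s,\quad b_A=Q_A\sum_{s\in A}x_sk_s,\quad
\varepsilon_u^A=\varepsilon_u-x_u'a_A,\quad k_u^A=k_u-x_u'b_A .
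\end{gather*}
Thus $\|Q_A\|\le2/|A|$, and Lemma~\ref{lem:basic} gives
$\|a_A\|+\|b_A\|\prec\sqrt{p/|A|}$ and $x_u'Q_Ax_l\prec p/|A|$.

Let $n_0=\lceil pL^{C_0}\rceil$ with $C_0\ge7$, and assume $n_0\le T$. The
exponents $C$ in Lemmas~\ref{lem:basic}, \ref{lem:local}, \ref{lem:conc}, and
\ref{lem:var} do not depend on $C_0$. We fix $C_0$ so large that
$L^C\sqrt{p/n_0}\le1/2$ for each of them and that, for $n_0/4\le|A|\le T^2$,
\begin{equation}\label{eq:good}
\|I_p-G_A/|A|\|\le1/L,\qquad|x_u'Q_Ax_l|\le1/(4h+2)
\end{equation}
outside a rare event. On that event $Q_A=G_A^{-1}$. For two such sets
$A'\subseteq A$, the resolvent identity and the normal equations then give
\begin{align}
Q_A&=Q_{A'}-\sum_{l\in A\setminus A'}Q_Ax_lx_l'Q_{A'},\label{eq:delQ}\\
a_A-a_{A'}&=\sum_{l\in A\setminus A'}Q_Ax_l\varepsilon_l^{A'}
=\sum_{l\in A\setminus A'}Q_{A'}x_l\varepsilon_l^{A},\label{eq:dela}
\end{align}
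and likewise for $b$. Finally, write $A^{(u)}=A\setminus[u-h,u+h]$.

\subsection{Fitted values and distant observations}

\begin{lemma}[Local bounds]\label{lem:local}
Let $n=|A|\in[n_0/2,T^2]$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every date $u$, $|x_u'a_A|+|x_u'b_A|\prec\sqrt{p/n}$. Hence
$\varepsilon_u^A\prec1$ and $k_u^A\prec1$.
\item If $z$ is $\cD_s$-measurable and $u>s+h^2$, then $z'Q_Ax_u\prec\|z\|/n$.
\item If $z$ is $\cD_{t-\ell}$-measurable, then
\[
z'Q_Ax_tk_t^A-z'Q_{A^{(t)}}x_tk_t\prec\|z\|\sqrt p\,n^{-3/2},
\]
and the same holds with $\varepsilon$ in place of $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:dela},
\[
x_u'a_A=x_u'a_{A^{(u)}}
+\sum_{l\in A\setminus A^{(u)}}x_u'Q_{A^{(u)}}x_l\,(\varepsilon_l-x_l'a_A).
\]
The first term is $O_\prec(\sqrt{p/n})$ by Lemma~\ref{lem:basic}, and the terms
containing $\varepsilon_l$ are $O_\prec(p/n)$. There are at most $2h+1$ summands.
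So \eqref{eq:good} gives, outside a rare event,
\[
|x_u'a_A|\le L^C\sqrt{p/n}+\tfrac12\max_{l\in A}|x_l'a_A|.
\]
Maximizing over $u\in A$ bounds the right side, and the claim follows for every
$u$. The proof for $b_A$ is the same.

(ii) Take $\|z\|\le1$. By \eqref{eq:delQ}, for any date $v$,
\begin{equation}\label{eq:chain}
z'Q_Ax_v=z'Q_{A^{(v)}}x_v
-\sum_{l\in A\setminus A^{(v)}}(z'Q_Ax_l)(x_l'Q_{A^{(v)}}x_v).
\end{equation}
If $v>s+h$, the vector $Q_{A^{(v)}}z$ depends only on dates farther than $h$ from
$v$. Hence, outside a rare event, $m_v=|z'Q_Ax_v|$ satisfies
\[
m_v\le L^C/n+\tfrac12\max_{|l-v|\le h}m_l .
\]
Starting from $u>s+h^2$, this inequality can be applied $h$ times in succession.
Since $m_l\prec\sqrt p/n$ for all $l$, we obtain
$m_u\prec1/n+2^{-h}\sqrt p/n\le2/n$.

(iii) Apply \eqref{eq:chain} with $v=t$. Every $l$ in the sum satisfies
$l\ge t-h>t-\ell+h^2$, so the sum is $O_\prec(\|z\|p/n^2)$ by (ii). Moreover,
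$z'Q_Ax_t(k_t^A-k_t)\prec\|z\|n^{-1}\sqrt{p/n}$ by (i) and (ii).
\end{proof}

\section{The least-squares estimation effect}\label{app:effect}

For a date $t$ with window $I$, define
\[
r_t=\varepsilon_t^Ik_t^I-S_t
=-k_tx_t'a_I-\varepsilon_tx_t'b_I+(x_t'a_I)(x_t'b_I).
\]
By Lemma~\ref{lem:local}(i), $r_t\prec\sqrt{p/|I|}$.

\subsection{Concentration}

\begin{lemma}[Concentration for any schedule]\label{lem:conc}
If $\min_tn_t\ge n_0$, then for all deterministic weights $\omega=(\omega_t)$,
\[
\Bigl\|\sum_t\omega_t(r_t-\E r_t)\Bigr\|_{L^2}
\le L^C\|\omega\|\Bigl(p\max_tn_t^{-1}+p\sum_tn_t^{-2}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
The variables $r_t-\E[r_t\mid\cD_{t-3\ell}]$ are uncorrelated at lags of at least
$3\ell$. Their weighted sum therefore has second moment at most
$L^C\sum_t\omega_t^2p/n_t$. By the triangle and Cauchy--Schwarz inequalities, it
remains to prove that, for each $t$, with $I=\cI_t$ and $n=n_t$,
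\begin{equation}\label{eq:condvar}
\bigl\|\E[r_t\mid\cD_{t-3\ell}]-\E r_t\bigr\|_{L^2}^2\le L^Cp/n^2 .
\end{equation}
By coupling, $\E[r_t\mid\cD_{\min I-h-1}]-\E r_t$ is negligible. So it suffices to
bound $\sum_s\E d_s^2$, where
\[
d_s=\E[r_t\mid\cD_s]-\E[r_t\mid\cD_{s-1}],\qquad\min I-h\le s\le t-3\ell .
\]

\emph{Deleting a distant block.}
Put $B_s=I\cap[s,s+h]$ and $I'=I\setminus B_s$, and let $r_t'$ be $r_t$ computed
on $I'$. This variable involves no date in $[s,s+h]$. If $(D_v)_{v>s+h}$ is
replaced by a copy independent of $\cD_s$, its conditional expectations given
$\cD_s$ and $\cD_{s-1}$ coincide. With $\mathcal G=\cD_{t-\ell}$, it follows that
\[
\|d_s\|_{L^2}\le\bigl\|\E[r_t-r_t'\mid\mathcal G]\bigr\|_{L^2}+\text{negligible}.
\]
By \eqref{eq:dela}, outside a rare event,
$r_t-r_t'=-k_t^I\Delta_a-\varepsilon_t^I\Delta_b-\Delta_a\Delta_b$, where
\[
\Delta_a=\sum_{u\in B_s}(x_u'Q_Ix_t)\,\varepsilon_u^{I'},\qquad
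\Delta_b=\sum_{u\in B_s}(x_u'Q_Ix_t)\,k_u^{I'} .
\]
Lemma~\ref{lem:local}(ii) with $z=x_u$ gives $x_u'Q_Ix_t\prec\sqrt p/n$. Thus
$\Delta_a\Delta_b\prec p/n^2$.

Let $I''=I'\cap(-\infty,t-\ell]$. For $u\in B_s$, \eqref{eq:dela} and
Lemma~\ref{lem:local} give
\[
\varepsilon_u^{I''}-\varepsilon_u^{I'}
=\sum_{l\in I'\setminus I''}(x_u'Q_{I'}x_l)\,\varepsilon_l^{I''}\prec\sqrt p/n,
\]
because there are at most $\ell$ summands and each has $l>u+h^2$. The same bound
holds for $k$. The residuals $\varepsilon_u^{I''}$ and $k_u^{I''}$ are
$\mathcal G$-measurable, so
\begin{equation}\label{eq:block}
\E[r_t-r_t'\mid\mathcal G]
=-\sum_{u\in B_s}\bigl(\varepsilon_u^{I''}x_u'v_k+k_u^{I''}x_u'v_\varepsilon\bigr)
+O_\prec(p/n^2),
\end{equation}
where $v_k=\E[Q_Ix_tk_t^I\mid\mathcal G]$ and
$v_\varepsilon=\E[Q_Ix_t\varepsilon_t^I\mid\mathcal G]$. These two vectors do not
depend on $s$.

\emph{Summing over blocks.}
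Let $z=v_k/\|v_k\|$, with $z=0$ if $v_k=0$. Then $z$ is $\mathcal G$-measurable
and $\|v_k\|=\E[z'Q_Ix_tk_t^I\mid\mathcal G]$. The vector $Q_{I^{(t)}}z$ is
$\cD_{t-h-1}$-measurable. Lemma~\ref{lem:local}(iii) and \eqref{eq:delay}
therefore give $\|v_k\|\prec\sqrt p\,n^{-3/2}$. Consequently
\[
\sum_{u\in I}(x_u'v_k)^2\le\|G_I\|\,\|v_k\|^2\prec p/n^2,
\]
and likewise for $v_\varepsilon$. Each block has at most $h+1$ dates, and each
date lies in at most $h+1$ blocks. At most $n+h$ blocks are nonempty, and
$r_t'=r_t$ for the others. Squaring \eqref{eq:block} and summing over $s$ yields
$\sum_s\E d_s^2\le L^C(p/n^2+p^2/n^3)$, which proves \eqref{eq:condvar}.
\end{proof}

\subsection{The expected score as a polynomial}

\begin{lemma}[Polynomial representation]\label{lem:poly}
For each gap $g\ge0$ there is a polynomial $\pi_g(y)=\sum_{i=1}^Mc_iy^i$, which
may depend on $T$ but not on $n$, with the following properties for window lengths
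$n_0\le n\le T^2$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\E r_t-\pi_g(1/n)$ is negligible;
\item $c_1-\sum_{|j|\le g}\Gamma_j$ is negligible;
\item $|\pi_g(1/n)-\sum_{i<m}c_in^{-i}|\le2(2M^2n_0/n)^m$ for $1\le m\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Truncation.}
Put $\Delta=I_p-G_I/n$, $\bar a=n^{-1}\sum_Ix_s\varepsilon_s$, and
$\bar b=n^{-1}\sum_Ix_sk_s$. By \eqref{eq:good}, outside a rare event,
\[
\Bigl\|nQ_I-\sum_{i<M/2}\Delta^i\Bigr\|\le2L^{-M/2},
\]
and the right side is negligible. Up to a negligible error, $r_t$ is therefore the
sum of the terms
\begin{equation}\label{eq:terms}
-k_tx_t'\Delta^i\bar a,\qquad-\varepsilon_tx_t'\Delta^i\bar b,\qquad
(x_t'\Delta^i\bar a)(x_t'\Delta^j\bar b),\qquad0\le i,j<M/2 .
\end{equation}
Each term has the form $n^{-d}\sum_{s_1,\ldots,s_d\in I}\Psi$ with $1\le d\le M$.
Here $\Psi$ depends on $D_t$ and is linear in each of $d$ centered factors. The
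factor with label $i$ is one of $I_p-x_{s_i}x_{s_i}'$, $x_{s_i}\varepsilon_{s_i}$,
and $x_{s_i}k_{s_i}$.

\emph{Counting clusters.}
Sort the dates $s_1,\ldots,s_d,t-g$, and cut the list wherever two successive
dates differ by more than $h$. Call the last cluster \emph{anchored} and attach
$D_t$ to it. Call the other clusters \emph{free}, and let $f$ be their number. The
\emph{pattern} of the tuple records the order of the clusters, the labels in each,
and the relative dates within each.

By repeated coupling, making the clusters independent changes $\E\Psi$ negligibly,
uniformly over tuples. By stationarity, the resulting expectation depends only on
the pattern and on $g$. It is zero if a free cluster contains a single label. Only
patterns with $f\le d/2$ remain.

Let $\Lambda$ be $f(h+1)$ plus the sum of the diameters of all clusters, so that
$\Lambda\le d(h+1)\le n_0$. A tuple with a given pattern is determined by $f+1$
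nonnegative integers with sum $n-\Lambda$. They are the distance from $\min I$ to
the first cluster and the amounts by which the $f$ separations exceed $h+1$. The
number of such tuples is
\[
\binom{n-\Lambda+f}{f},
\]
a polynomial in $n$ of degree $f$. The pattern thus contributes powers of $1/n$
between $d-f\ge d/2$ and $d$. Summing over patterns and terms defines $\pi_g$ and
proves (i).

\emph{The first coefficient.}
The power $1/n$ arises only from $(d,f)=(1,0)$ and $(d,f)=(2,1)$. The first case
comes from $-k_tx_t'\bar a$ and $-\varepsilon_tx_t'\bar b$ and contributes
$-\sum_{g<|j|\le g+h}\Gamma_j$. In the second case both labels lie in the free
cluster, which is independent of $D_t$. The first two types of term in
\eqref{eq:terms} then vanish by the normal equations. The third contributes
$\sum_{|j|\le h}\Gamma_j$, because $\E x_tx_t'=I_p$. Since
$\sum_{|j|>h}|\Gamma_j|$ is negligible, (ii) follows.

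\emph{The remainder.}
By (i) and $r_t\prec\sqrt{p/n}$, we have $|\pi_g(1/n)|\le1$ for
$n_0\le n\le T^2$. Every point of $[0,1/n_0]$ is within $n_0^{-2}$ of one of these
points $1/n$. If $\bar\pi$ is the supremum of $|\pi_g|$ on that interval, Markov's
inequality gives $\bar\pi\le1+2M^2\bar\pi/n_0$. Hence $\bar\pi\le2$. Applying the
inequality $m$ times gives $|\pi_g^{(m)}|\le2(2M^2n_0)^m$ on the interval, and
Taylor's theorem at zero proves (iii).
\end{proof}

\section{The effect of VaR estimation}

We may take $\nu_T\ge1/T$. Put $\delta_s=\widehat q_s-q_0$. Replace $\delta_s$ by
zero if $\int\delta_s^4\,d\Pp_X>\nu_T^4$, and by
$\delta_s\mathbf 1\{|\delta_s|\le1\}$ otherwise. The new function is still
$\cD_{s-h-1}$-measurable. The probability that any forecast changes is at most
$o(1)+T\nu_T^4+T\beta(h)\to0$. We therefore work with the modified functions and
define
\[
V_s=\widehat U_s-U_s,\qquad
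\phi_t=k_t^{\cI_t}\Bigl(V_t-x_t'Q_{\cI_t}\sum_{s\in\cI_t}x_sV_s\Bigr).
\]
By linearity of least squares, with probability tending to one,
\begin{equation}\label{eq:decomp}
\widehat S_t=S_t+r_t+\phi_t\qquad\text{for all }t .
\end{equation}

\begin{lemma}[VaR remainder]\label{lem:var}
Under Assumptions~\ref{ass:data} and \ref{ass:var}, if $\min_tn_t\ge n_0$, then
$\|\phi_t\|_{L^2}\le L^C\nu_T$. For all deterministic weights $\omega$,
\[
\Bigl\|\sum_t\omega_t\phi_t\Bigr\|_{L^2}
\le L^C\nu_T\|\omega\|+C\nu_T^2\sum_t|\omega_t|
+L^C\nu_T\,p\sum_t\frac{|\omega_t|}{n_t}.
\]
\end{lemma}

\begin{proof}
The map $q\mapsto U_s(q)$ is Lipschitz, so $|V_s|\le C|\delta_s(X_s)|\le C$. For a
nonrandom function $\delta$,
\begin{equation}\label{eq:drift}
\E[U_s(q_0(X_s)+\delta(X_s))-U_s\mid X_s]
=\int_0^{\delta(X_s)}\{1-\alpha^{-1}F(q_0(X_s)+y\mid X_s)\}\,dy .
\end{equation}
By Assumption~\ref{ass:data}(iii), this is at most $C\delta(X_s)^2$ in absolute
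value. The vector $(x_s',k_s)'$ is a function of $X_s$ whose second-moment matrix
has bounded norm. Coupling and Cauchy--Schwarz therefore give
\begin{equation}\label{eq:V}
\|V_s\|_{L^2}\le C\nu_T,\qquad
\bigl\|\E[(x_s',k_s)'V_s\mid\cD_{s-h-1}]\bigr\|\le C\nu_T^2+\text{negligible}.
\end{equation}

Fix $t$, and write $I=\cI_t$, $n=n_t$, and
$z=\sum_{s\in I,\,s\le t-\ell}x_sV_s$. After centering each summand on
$\cD_{s-h-1}$, the summands are uncorrelated at lags above $h$. So \eqref{eq:V}
gives
\[
\|z\|_{L^2}\le L^C\nu_T\sqrt{pn}+Cn\nu_T^2 .
\]
Put $\phi_t^\circ=k_t^{I^{(t)}}V_t-k_tx_t'Q_{I^{(t)}}z$. Then
\[
\phi_t-\phi_t^\circ=(k_t^I-k_t^{I^{(t)}})V_t
-k_t^I\sum_{s\in I,\,s>t-\ell}x_t'Q_Ix_sV_s
-\bigl(z'Q_Ix_tk_t^I-z'Q_{I^{(t)}}x_tk_t\bigr).
\]
By \eqref{eq:dela}, $k_t^I-k_t^{I^{(t)}}\prec p/n$. The first two terms thus have
$L^2$ norm at most $L^C\nu_Tp/n$. By Lemma~\ref{lem:local}(iii), the third has
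$L^2$ norm at most $L^C(\nu_Tp/n+\nu_T^2\sqrt{p/n})$. Since $n\ge n_0$,
\[
\|\phi_t-\phi_t^\circ\|_{L^2}\le L^C\nu_Tp/n+\nu_T^2 .
\]

Lemma~\ref{lem:basic} gives $\|\phi_t^\circ\|_{L^2}\le L^C\nu_T$. The vectors
$b_{I^{(t)}}$ and $Q_{I^{(t)}}z$ are $\cD_{t-h-1}$-measurable, and
$\|b_{I^{(t)}}\|\le1$ outside a rare event. By \eqref{eq:delay} and \eqref{eq:V},
$\E[\phi_t^\circ\mid\cD_{t-h-1}]$ has $L^2$ norm at most $C\nu_T^2$. After
subtracting these conditional means, the $\phi_t^\circ$ are uncorrelated at lags
above $h$. Summing the three contributions proves the lemma.
\end{proof}

\section{Proofs of the main results}

\subsection{Studentization}\label{app:stud}

The array $S_t-\theta$ is centered, stationary, and geometrically $\beta$-mixing,
with uniformly bounded moments of every order and long-run variance tending to
$\Omega>0$. For such an array, the proof of Theorem~3.3 in DEP establishes three
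standard facts. The normalized sum converges to $N(0,\Omega)$. The Bartlett
estimator with bandwidth $\lfloor\log P\rfloor$ is consistent. Replacing the
summands by others at root-mean-square distance $\varrho$ changes that estimator
by $O_p\{(\varrho+\varrho^2)\log P\}$.

By \eqref{eq:decomp} and the bounds on $r_t$ and $\phi_t$, the demeaned feasible
scores are at distance
\[
\varrho=O_p\Bigl\{L^C\bigl(\max_t\sqrt{p/n_t}+\nu_T\bigr)+P^{-1/2}\Bigr\}
\]
from $S_t-\theta$. In each of our theorems this is $o_p(1/L)$ once $C_*$ is large.
Hence $\widehat\Omega\xrightarrow{p}\Omega$ in all of them.

\subsection{Proof of Theorem~\ref{thm:gap} and Corollary~\ref{cor:nogap}}

\begin{proof}
Take $C_*>C_0$, so that $n_t\ge n_0$, and use \eqref{eq:decomp} with
$\omega_t=1$. Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:fluct}
P^{-1/2}\sum_t(r_t-\E r_t)=O_p(L^C\sqrt{p/T})=o_p(1).
\end{equation}
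Lemma~\ref{lem:poly} with $m=2$ gives
\begin{equation}\label{eq:mean}
\E r_t=n_t^{-1}\sum_{|j|\le g_t}\Gamma_j+O(L^Cp^2/n_t^2).
\end{equation}
By Lemma~\ref{lem:var},
$P^{-1/2}\sum_t\phi_t=O_p(L^C\nu_T+\sqrt T\nu_T^2+L^C\nu_Tp/\sqrt T)$. The first
two terms tend to zero. The third is at most
$\sqrt T\nu_T^2+L^{2C}p^2/T^{3/2}$. This proves the theorem.

For the corollary, $k_t\|x_t\|^2$ is a function of $X_t$ with $L^2$ norm $O(p)$.
Hence $|\Gamma_0|\le Cp\|\E[\varepsilon_t\mid X_t]\|_{L^2}$. The leading term in
the theorem is therefore zero under $H_0$ and $O(p/T)=o(1)$ under the stated
alternatives. Section~\ref{app:stud} gives the limits of $J_P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
In design \eqref{eq:design}, $x_t=Z_t$, $k_t=Y_t$, and $\varepsilon_t$ is a
centered Lipschitz function of $Y_{t+1}$. Linear forms in $x_t$ are sub-Gaussian,
and $\beta(j)\le2^{-j}$ for $j\ge2$. The $S_t$ are uncorrelated with variance
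$\E\varepsilon_t^2>0$. So Assumption~\ref{ass:data} holds uniformly in $p$, and
$\phi_t=0$.

Gaussian integration by parts gives
$\E[Y_{t+1}\varepsilon_t]=\alpha^{-1}\Pp(Y_{t+1}\le q_0)=1$. Therefore
\begin{equation}\label{eq:cov}
\E[k_s\varepsilon_u]=\mathbf 1\{u=s-1\},\qquad
\Gamma_j=\mathbf 1\{j=1\}\,\E[x_t'x_{t-1}]=\mathbf 1\{j=1\}\,\frac{p+1}2 .
\end{equation}
By \eqref{eq:fluct}, we may take $B_T=P^{-1/2}\sum_t\E r_t$. The formula in (i)
follows from \eqref{eq:mean}, since $L^Cp/T\to0$ for large $C_*$.

\emph{Reduction when there is no gap.}
Put $\Theta=\mathrm{diag}(1,\frac12,\ldots,\frac12)$ and
$\eta_s=x_{s-1}-\Theta x_s$. The chain is reversible, so
\begin{equation}\label{eq:back}
\E[\eta_s\mid x_v,\ v\ge s]=0 .
\end{equation}
Let $I=\{t-n,\ldots,t-1\}$ with $n_0\le n\le T^2$, and write $Q=Q_I$. The outcomes
are independent of the chain, so \eqref{eq:cov} gives
\[
\E[r_t\mid(x_v)_{v\in\mathbb Z}]
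=-x_t'Qx_{t-1}+\sum_{s=t-n+1}^{t-1}(x_t'Qx_s)(x_{s-1}'Qx_t).
\]
Adding the summand $s=t-n$ costs $O_\prec(p/n^2)$ by Lemma~\ref{lem:local}(ii).
Moreover, $\sum_{s\in I}x_sx_{s-1}'=G_I\Theta+nN$, where
$N=n^{-1}\sum_{s\in I}x_s\eta_s'$. When $QG_I=I_p$, the two terms containing
$\Theta$ cancel. Hence
\begin{equation}\label{eq:reduced}
\E r_t=\E[-x_t'Q\eta_t+n\,x_t'QNQx_t]+O(L^Cp/n^2).
\end{equation}

\emph{The second-order coefficient.}
Expand $Q$ as in Lemma~\ref{lem:poly}. Up to a negligible error, the variable in
brackets is $n^{-1}$ times
\begin{equation}\label{eq:series}
-\sum_{i<M/2}x_t'\Delta^i\eta_t+\sum_{i,j<M/2}x_t'\Delta^iN\Delta^jx_t .
\end{equation}
Both $\Delta$ and $N$ are averages of centered functions of the geometrically
mixing sequence $(x_{s-1},x_s)$, so the cluster count applies. It represents the
expectation on the right of \eqref{eq:reduced} by a polynomial in $1/n$ of degree
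at most $M$. By \eqref{eq:reduced}, this polynomial is bounded by one at the
points $1/n$. It therefore satisfies Lemma~\ref{lem:poly}(iii).

The constant term in the expectation of \eqref{eq:series} is $-\E x_t'\eta_t=0$.
The coefficient of $1/n$ comes from $(d,f)=(1,0)$ and $(2,1)$. Put
\[
\kappa=\sum_{j\ge1}\E[x_t'(x_{t-j}x_{t-j}'-I_p)\eta_t].
\]
Up to negligible errors, the contributions are as follows.
\begin{itemize}[leftmargin=*]
\item For $(1,0)$, the term $-x_t'\Delta\eta_t$ contributes $\kappa$. The term
$x_t'Nx_t$ contributes zero by \eqref{eq:back}.
\item For $(2,1)$, the term $-x_t'\Delta^2\eta_t$ contributes zero, because
$\E[\eta_tx_t']=0$. Each of $x_t'\Delta Nx_t$ and $x_t'N\Delta x_t$ contributes
$\sum_v\E[\eta_s'(I_p-x_vx_v')x_s]=-\kappa$, since the summands with $v\ge s$
vanish by \eqref{eq:back}.
\end{itemize}
The coefficient is thus $-\kappa$.

Given $(x_{t-1},x_t)$, the conditional mean of $x_{t-j}x_{t-j}'-I_p$ is
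$2^{-(j-1)}(x_{t-1}x_{t-1}'-I_p)$. The variable $\zeta=W_t'W_{t-1}$ has
$\E\zeta=(p-1)/2$ and $\E\zeta^2=p(p-1)/2$. Hence
\[
\kappa=2\E[(x_t'x_{t-1})(x_{t-1}'\eta_t)]
=2\E[(1+\zeta)(p-1-\zeta/2)]=\frac{p^2-1}2 .
\]
Lemma~\ref{lem:poly}(iii) with $m=3$ now gives
\[
\E r_t=-\frac{p^2}{2n^2}+O\{L^C(p/n^2+p^3/n^3)\},
\]
which proves the formula in (ii).

\emph{Rejection probabilities.}
We have $B_T\asymp p/T^{1/2}$ in case (i). In case (ii), $|B_T|$ is of exact order
$p^2/T^{3/2}$, up to an $o(1)$ term. By Section~\ref{app:stud},
$J_P\Rightarrow\chi^2_1(B^2/\Omega)$ along any subsequence with
$B_T\to B\in\mathbb R$, and $J_P\xrightarrow{p}\infty$ if $|B_T|\to\infty$. The
rejection probability therefore tends to the nominal level exactly when
$B_T\to0$, and to one when $|B_T|\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:extrap} and Corollary~\ref{cor:reg}}

\begin{proof}
\emph{The weights.}
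Let $\mathcal V\subseteq\mathbb R^P$ be the span of the vectors $(n_t^{-i})_t$,
$1\le i\le M$. Let $\epsilon$ be the cosine of the angle between the constant
vector $\mathbf 1$ and $\mathcal V$. We first show that $\epsilon\to0$.

Put $\underline n=R-g$ and $\varsigma=1/(4M^2\underline n)$. Let $\pi$ have degree
at most $M$, with $\pi(0)=0$ and $\sup_{[0,1/\underline n]}|\pi|=1$. Markov's
inequality gives $|\pi'|\le2M^2\underline n$ on this interval. Hence
\[
\sum_t|\pi(1/n_t)|\le2M^2\underline n\sum_t1/n_t\le2M^2\underline nL .
\]
Let $|\pi|$ attain its maximum at $y^*$. The derivative bound gives
$y^*\ge2\varsigma$ and $|\pi|\ge1/2$ on $[y^*-\varsigma,y^*]$. The points $1/n$
with $n\ge\underline n$ are at most $\underline n^{-2}$ apart. So this interval
contains at least $\varsigma\underline n^2-1\ge\underline n/(8M^2)$ of them. Each
has $n\le4M^2\underline n\le T-1-g$ and is therefore one of the $1/n_t$. It
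follows that $\sum_t\pi(1/n_t)^2\ge\underline n/(32M^2)$. Combining the two bounds
and using \eqref{eq:R},
\[
\epsilon\le12M^3L\sqrt{R/P}=O(L^{-1/2}).
\]

Let $\widetilde\omega$ be the residual from projecting $\mathbf 1$ on
$\mathcal V$, so that $\|\widetilde\omega\|^2=P(1-\epsilon^2)$. Put
$\omega=\widetilde\omega/(1-\epsilon^2)$. By the Frisch--Waugh theorem,
$\widehat\theta=P^{-1}\sum_t\omega_t\widehat S_t$, and
\begin{equation}\label{eq:weights}
\sum_t\omega_t=P,\qquad\omega\perp\mathcal V,\qquad
\|\omega-\mathbf 1\|^2=\frac{P\epsilon^2}{1-\epsilon^2}=o(P).
\end{equation}

\emph{The least-squares terms.}
All dates share the gap $g$, and hence the polynomial $\pi_g$. By
\eqref{eq:weights} and Lemma~\ref{lem:poly}(i), $\sum_t\omega_t\E r_t$ is
negligible. Since $\sum_tn_t^{-2}\le C/R$, Lemma~\ref{lem:conc} gives
\[
\sum_t\omega_tr_t=O_p(L^C\sqrt{Tp/R})=o_p(\sqrt T).
\]
The autocovariances of $S_t$ are uniformly summable, so \eqref{eq:weights} gives
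$\sum_t(\omega_t-1)S_t=o_p(\sqrt T)$. Because $R=o(T)$, we conclude that
\begin{equation}\label{eq:lsfinal}
\frac1P\sum_t\omega_t(S_t+r_t)=\frac1T\sum_{t=0}^{T-1}S_t+o_p(T^{-1/2}).
\end{equation}
This holds uniformly over processes that satisfy
Assumption~\ref{ass:data}(i)--(ii) with a given constant.

\emph{The VaR term.}
Lemma~\ref{lem:var} and Cauchy--Schwarz give
\[
T^{-1/2}\sum_t\omega_t\phi_t=O_p(L^C\nu_T+\sqrt T\nu_T^2+L^C\nu_Tp/\sqrt R).
\]
Under the rate condition on $\nu_T$ in the theorem this is $o_p(1)$, and the
expansion of $\widehat\theta$ follows.

Suppose instead that $\widehat q_s$ does not depend on $s$. It is then
$\cD_{-h-1}$-measurable. By coupling, we may take it to be independent of
$(D_t)_{t\ge0}$ and condition on it. The response $\widehat U_t$ is now a fixed
function of $D_t$. Its population residual is $\varepsilon_t+\bar V_t$, where
$\bar V_t=V_t-x_t'\E[x_tV_t]$. Since $|V_t|\le C$ and $\|\E x_tV_t\|\le C\nu_T$,
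this residual satisfies Assumption~\ref{ass:data}(ii) with a constant depending
only on $K$ and $\alpha$. Applying \eqref{eq:lsfinal} to this response gives
\[
\widehat\theta=\frac1T\sum_{t=0}^{T-1}(S_t+k_t\bar V_t)+o_p(T^{-1/2}).
\]
By \eqref{eq:drift}, $\E[k_t\bar V_t]=\E[k_tV_t]=O(\nu_T^2)$. Also
$\|k_t\bar V_t\|_{L^3}\le\|k_t\|_{L^{12}}\|\bar V_t\|_{L^4}=O(\nu_T)$. By the
covariance inequality, the average of $k_t\bar V_t$ is
$O_p(\nu_T^2+\nu_T/\sqrt T)=o_p(T^{-1/2})$. The expansion therefore holds in this
case too. The remaining claims follow from Section~\ref{app:stud} and $P/T\to1$.

\emph{The corollary.}
Apply \eqref{eq:lsfinal} to the responses $Y_{t+1}$ and $w_t$, whose population
residuals are $\varepsilon_t$ and $k_t$. Up to $o_p(T^{-1/2})$, the two intercepts
equal the full-sample averages of $k_t\varepsilon_t$ and $k_t^2$. Since
$\psi_0=\E[k_t\varepsilon_t]/\E k_t^2$ and $\E k_t^2\ge1/K$, expanding their ratio
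gives the result.
\end{proof}

\end{document}
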